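# A Short Proof of the Convergence Rate for Kernel Quantile Regression with the Data Sparsity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

For quantile regression in a Reproducing Kernel Hilbert Space (RKHS), an $L_1$ constraint on the kernel coefficients yields a sparse estimator. Zhang, Liu and Wu (2016) proved that its estimation error is $O_P(sn^{-1/2}\log n)$, where $s$ is the size of the constraint, and that the same holds under a squared norm constraint. Their proof uses entropy bounds and chaining. A shorter standard proof combines symmetrization, the contraction inequality and a bound on a Rademacher average. In this paper we replace these three results by one elementary induction on the sample size. Each step redraws one observation, sorts the two resulting estimators by their value at one point, and expands two squares. The proof is self-contained, covers both estimators under the original assumptions, and gives the rate without the logarithm.

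**Keywords:** data sparsity, estimation error, kernel learning, quantile regression, resampling

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how the conditional distribution of a response varies with the predictors. When the dependence is nonlinear, the quantile function is often fitted in a RKHS with squared norm regularization (Takeuchi et al., 2006; Li et al., 2007). Such a fit typically involves a kernel function for every observation. To obtain a sparse fit, Zhang et al. (2016) studied an $L_1$ constraint on the kernel coefficients, which they called the data sparsity constraint. Their main result, Theorem 1 of that paper, gives the same nearly parametric rate for the estimation errors of the two methods.

The original proof starts from an entropy bound for the unit ball of a RKHS (Steinwart and Scovel, 2007). It then applies a permutation inequality and a chaining argument. The simplest earlier proof that we know is the Rademacher argument of Bartlett and Mendelson (2002), which Takeuchi et al. (2006) applied to quantile regression. It remains the textbook treatment (see, for example, Mohri et al., 2012; Bandeira et al., 2026, Chapter 9). One bounds the estimation error by the supremum of an empirical process, and then proves three results:

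- the symmetrization inequality, which introduces a second sample and $n$ random signs;
- the contraction inequality (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), which removes the loss function by an induction over the signs;
- a second moment bound for the remaining Rademacher average of a Hilbert ball.

This route already gives the rate $sn^{-1/2}$, so we claim no novelty for removing the logarithm. Stability arguments (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) are also short. However, their bounds for kernel methods rely on a strongly convex objective, which the constrained problems below do not have.

Our contribution is a proof that consists of one induction, about as long as the usual proof of the contraction inequality alone. It needs no empirical process supremum, Rademacher complexity, covering number or concentration inequality. The saving comes from the choice of induction hypothesis, which bounds the expected overfitting of an *arbitrary* estimator in terms of its mean squared distance from an *arbitrary* center.

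Each device in the induction has a precedent. Redrawing one observation is the basic identity of stability theory (Bousquet and Elisseeff, 2002). Ordering two functions to remove an absolute value is the idea behind the contraction inequality. Moving the center of a squared distance is the potential argument for online gradient descent (Zinkevich, 2003). Related potentials were used by Kakade et al. (2008) to bound Rademacher averages of linear classes, and by Lugosi and Neu (2022, 2023) to bound the generalization error through the distribution of an algorithm's output. We are not aware of an earlier proof that combines these devices as we do.

Section 2 describes the two estimators. Section 3 states the theorem and a finite sample refinement, and Section 4 discusses the argument. The proofs are given in full in the appendix.

## 2. Methodology

Let $z_i=(x_i,y_i)$; $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$. For $\tau\in(0,1)$, the check function is $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. As in Zhang et al. (2016), $\mathcal H$ is a separable RKHS whose (measurable) kernel $K$ is bounded by 1. Regression functions have the form $f=f'+b$, with $f'\in\mathcal H$ and $b\in\mathbb R$.

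We identify $f$ with the pair $(f',b)$ in the Hilbert space $\mathcal F=\mathcal H\oplus\mathbb R$, so that $\|f\|^2=\|f'\|_{\mathcal H}^2+b^2$. With $\phi_x=(K(x,\cdot),1)$, the reproducing property gives

$$
f(x)=\langle f,\phi_x\rangle,\qquad \|\phi_x\|^2=K(x,x)+1\le 2. \tag{1}
$$

For $s>0$, consider the classes

$$
\mathcal F_n(s)=\Big\{b+\sum_{i=1}^n\alpha_iK(x_i,\cdot):\ |b|+\sum_{i=1}^n|\alpha_i|\le s\Big\},\qquad
\mathcal B(s)=\{f\in\mathcal F:\ \|f\|\le s\}.
$$

The data sparsity estimator $\hat f_n$ minimizes $\sum_{i=1}^n\rho_\tau(y_i-f(x_i))$ over $\mathcal F_n(s)$. The squared norm estimator $\tilde f_n$ minimizes the same sum over $\mathcal B(s)$. These are problems (5) and (6) of Zhang et al. (2016). Ties may be broken by any measurable rule, and Section 3.2 removes even this restriction. The constant 1 and the functions $K(x_i,\cdot)$ have norm at most 1, so the triangle inequality gives

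$$
\mathcal F_n(s)\subset\mathcal B(s). \tag{2}
$$

We work with the centered loss $L(f,z)=\rho_\tau(y-f(x))-\rho_\tau(y)$. Centering changes neither the minimizers nor any difference of risks. Because $\rho_\tau$ is 1-Lipschitz,

$$
|L(f,z)-L(g,z)|\le|f(x)-g(x)|. \tag{3}
$$

In particular $|L(f,z)|\le\sqrt2\|f\|$, and the risk $R(f)=E_ZL(f,Z)$ is finite and continuous on $\mathcal F$. Here $E_Z$ averages over a new observation only, so $R(f)$ is random when $f$ is.

## 3. Statistical Theory

We give the convergence rate in Section 3.1 and an exponential tail bound in Section 3.2. Neither result places any condition on the noise.

### 3.1 Asymptotic Results

Write $e(f,g)=R(f)-R(g)$, and let $\mathcal F(\infty)=\lim_{s\to\infty}\lim_{n\to\infty}\mathcal F_n(s)$, which contains every $\mathcal F_n(s)$. Let $f_n^{(s)}$, $f_{\mathcal B}^{(s)}$ and $f^{(\infty)}$ denote risk minimizers over $\mathcal F_n(s)$, $\mathcal B(s)$ and $\mathcal F(\infty)$, respectively. Only their risks are used, and we read these as infima, so attainment is not needed. The approximation error is $d_{n,s}=e(f_n^{(s)},f^{(\infty)})\ge0$.

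**Theorem 1** *For all $n\ge1$ and $s>0$, the two estimation errors are nonnegative and satisfy*

$$
E\,e(\hat f_n,f_n^{(s)})\le 6sn^{-1/2},\qquad E\,e(\tilde f_n,f_{\mathcal B}^{(s)})\le 6sn^{-1/2}. \tag{4}
$$

*Consequently, for any sequence of constants $s=s_n>0$, both estimation errors are $O_P(sn^{-1/2})$, and*

$$
e(\hat f_n,f^{(\infty)})=O_P\big(\max(sn^{-1/2},\,d_{n,s})\big).
$$

Theorem 1 of Zhang et al. (2016) has $sn^{-1/2}\log n$ in place of $sn^{-1/2}$, so both of its assertions follow.

**Remark 2** *We compare $\tilde f_n$ with the best function in the whole ball. The upper bound therefore also holds against the best function in any subclass, even one that depends on the data. Examples are $\mathcal F_n(s)$ and the part of $\mathcal B(s)$ spanned by 1 and the $K(x_i,\cdot)$. In particular, $e(\tilde f_n,f^{(\infty)})\le e(\tilde f_n,f_{\mathcal B}^{(s)})+d_{n,s}$.*

### 3.2 Finite Sample Error Bounds

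Although the theorem of Zhang et al. (2016) is stated in probability, its proof passes through an exponential tail bound. Such a bound can be recovered here with one application of McDiarmid's inequality. It is not needed for Theorem 1.

**Corollary 3** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f,g\in\mathcal B(s)$,*

$$
e(f,g)\le\frac1n\sum_{i=1}^n\{L(f,z_i)-L(g,z_i)\}+\frac{s}{\sqrt n}\Big(6+4\sqrt{\log(1/\delta)}\Big).
$$

If $f$ solves either optimization problem and $g$ is feasible for it, the sum on the right is at most zero. The last term thus bounds the estimation errors of all solutions at once, however they are selected. Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma shows that these errors are $O(s\sqrt{\log(n)/n})$ almost surely.

## 4. Discussion

In this paper, we derive the rate for both kernel quantile estimators from a single induction. The argument uses only the representation (1), the inclusion (2) and the Lipschitz property (3). It therefore applies to any loss that is Lipschitz in the fitted value, whether or not it is convex. The dependence of $\mathcal F_n(s)$ on the sample causes no difficulty, because a nearly optimal function in that class is just another estimator.

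The proof is related to the Rademacher argument. If the induction were fully unrolled, the redrawn observations would form a second sample, and the moves of the center would form a sum with random signs. Allowing an arbitrary center in the hypothesis means that neither object has to be constructed, and no lemma about either has to be proved.

## Appendix A. Proof of Theorem 1

We begin with a lemma. By an *estimator* we mean any bounded measurable function of $(z_1,\ldots,z_n)$ with values in $\mathcal F$. It need not minimize anything or treat the observations symmetrically. Define

$$
G_n(f)=\sum_{i=1}^n\{R(f)-L(f,z_i)\}.
$$

**Lemma 4** *Let $\eta>0$. For every $n\ge0$, every estimator $f$ and every fixed $h\in\mathcal F$,*

$$
|E\,G_n(f)|\le\eta^{-1}E\|f-h\|^2+2\eta n.
$$

**Proof of Lemma 4:** We use induction on $n$. The case $n=0$ holds because $G_0=0$.

For $n\ge1$, let $\bar f$ be the estimator $f$ recomputed with $z_n$ replaced by an independent copy $\bar z$. Relabel $f$ and $\bar f$ as $f_+$ and $f_-$ so that $f_+(x_n)\ge f_-(x_n)$, taking $f_+=f$ in a tie. Put $\phi=\phi_{x_n}$. By (1) and (3),

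$$
|L(\bar f,z_n)-L(f,z_n)|\le\langle f_+-f_-,\phi\rangle. \tag{5}
$$

Given $z_1,\ldots,z_{n-1}$, the functions $f$ and $\bar f$ have the same distribution, so $EG_{n-1}(f)=EG_{n-1}(\bar f)$. Since $\bar f$ is independent of $z_n$, we also have $ER(f)=ER(\bar f)=EL(\bar f,z_n)$. Hence

$$
EG_n(f)=\tfrac12E\{G_{n-1}(f_+)+G_{n-1}(f_-)\}+E\{L(\bar f,z_n)-L(f,z_n)\}. \tag{6}
$$

Conditionally on $(z_n,\bar z)$, the vector $\phi$ is fixed, and $f_+$ and $f_-$ are estimators based on $z_1,\ldots,z_{n-1}$. Apply the induction hypothesis to $f_+$ with center $h+\eta\phi$ and to $f_-$ with center $h-\eta\phi$, and average over $(z_n,\bar z)$. With (5) and (6), this gives

$$
\begin{aligned}
|EG_n(f)|
&\le E\Big[\frac{\|f_+-h-\eta\phi\|^2+\|f_--h+\eta\phi\|^2}{2\eta}+\langle f_+-f_-,\phi\rangle\Big]+2\eta(n-1)\\
&= E\Big[\frac{\|f_+-h\|^2+\|f_--h\|^2}{2\eta}+\eta\|\phi\|^2\Big]+2\eta(n-1)\\
&\le\eta^{-1}E\|f-h\|^2+2\eta n.
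\end{aligned}
$$

In the second line, the cross terms of the two squares cancel the inner product. In the third, we use $\|\phi\|^2\le2$ and the fact that $f_+,f_-$ are $f,\bar f$ in some order. □

**Proof of Theorem 1:** Take $h=0$ and $\eta=s/\sqrt{2n}$ in Lemma 4. Every estimator $f$ with values in $\mathcal B(s)$ then satisfies

$$
|EG_n(f)|\le s\sqrt{8n}\le 3s\sqrt n. \tag{7}
$$

Let $(f,\mathcal C)$ be either $(\hat f_n,\mathcal F_n(s))$ or $(\tilde f_n,\mathcal B(s))$, and let $g$ be any estimator with values in $\mathcal C$. The empirical loss of $f$ is at most that of $g$, so $n\,e(f,g)\le G_n(f)-G_n(g)$. By (2) and (7),

$$
E\,e(f,g)\le6sn^{-1/2}.
$$

Choosing $g$ with $R(g)\le\inf_{\mathcal C}R+\gamma$ and letting $\gamma\downarrow0$ proves (4). To make this choice measurable, take the first such $g$ along a fixed dense sequence, either of coefficient vectors $(b,\alpha)$ in the $L_1$ ball or of elements of $\mathcal B(s)$.

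The estimation errors are nonnegative because $f\in\mathcal C$, so they are $O_P(sn^{-1/2})$ by Markov's inequality. The last assertion follows from $e(\hat f_n,f^{(\infty)})=e(\hat f_n,f_n^{(s)})+d_{n,s}$. ■

## Appendix B. Proof of Corollary 3

Let $U=\sup_{f,g\in\mathcal B(s)}\{G_n(f)-G_n(g)\}$. Fix a dense sequence in $\mathcal B(s)$, and let $U_m\ge0$ be the corresponding maximum over its first $m$ terms. The first pair attaining $U_m$ is a pair of estimators, so $EU_m\le6s\sqrt n$ by (7). Since $G_n$ is continuous, $U_m$ increases to $U$. Thus $U$ is measurable and $EU\le6s\sqrt n$.

The inequality of McDiarmid (1989) states the following. If a measurable function $U$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $P(U\ge EU+t)\le\exp\{-2t^2/(nc^2)\}$ for all $t>0$.

By (1) and (3), $|L(f,z)-L(g,z)|\le2\sqrt2\,s$ for all $f,g\in\mathcal B(s)$ and all $z$. We may therefore take $c=4\sqrt2\,s$. With $t=4s\sqrt{n\log(1/\delta)}$, we obtain $U\le6s\sqrt n+t$ with probability at least $1-\delta$. Dividing by $n$ gives the claim. ■
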